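# Safe Policy Iteration Terminates: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe policy iteration mixes the current policy with a greedy one, using the coefficient that maximizes a lower bound on the improvement. Metelli, Pirotta, Calandriello, and Restelli (2021) proved that its exact version reaches the optimal policy in finitely many iterations, provided that every policy visits every state and the optimal policy is unique. We give a short proof of this theorem, under the same assumptions, directly from the Bellman equations. Every update either moves all the way to the greedy policy, which can happen only finitely often, or lowers the maximum value error by a fixed amount. The same inequalities yield a geometric rate and an explicit iteration bound, and they extend to the variants with several coefficients.

**Keywords:** Markov Decision Process, Safe Policy Iteration, Conservative Policy Iteration, Finite Convergence, Action Gap

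## 1. Introduction

Policy iteration solves a finite Markov Decision Process (MDP) in finitely many steps because it never revisits a deterministic policy (Puterman, 2014). This argument is lost when the greedy update is replaced by a mixture of the current and greedy policies, as in Conservative Policy Iteration (CPI, Kakade and Langford, 2002). Safe Policy Iteration (SPI, Pirotta et al., 2013) uses such mixtures with larger coefficients. Metelli et al. (2021, Theorem 11) showed that its single-coefficient version, Unique-parameter SPI (USPI), nevertheless terminates at the optimal policy. They single this out as their main theoretical result.

Their proof, the only one we know of, has two phases. A performance improvement bound gives an $O(1/N)$ rate, so the greedy policy is eventually optimal. A continuity and compactness argument then compares the expected advantage with the distance to the optimal policy along the remaining segment. This gives a constant gain per iteration.

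Another line of work analyzes mixture updates in the maximum norm and obtains geometric convergence when the coefficients stay away from zero (Scherrer, 2014; Vieillard et al., 2020; Bhandari and Russo, 2021). Finite termination is also known for related methods. These include some forms of policy mirror descent (Lin and Zhang, 2022), projected policy gradient (Liu et al., 2024), dual-averaged policy iteration (Nanda and Chen, 2026), and the Frank–Wolfe method at a strictly complementary vertex optimum (Guélat and Marcotte, 1986; Garber, 2020). None of these termination results concerns the USPI update.

We keep the idea of Metelli et al. (2021) that the distance to the greedy policy must vanish as fast as the suboptimality, but we measure suboptimality in the maximum norm. The comparison then holds for every policy and takes one line, so the two phases disappear. This paper contributes:

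1. a short, self-contained proof that USPI converges in finitely many iterations (Sections 3 and 4.1);
2. a geometric rate and an iteration bound that is logarithmic in the inverse action gap (Section 4.2);
3. a proof of finite convergence for the other exact SPI variants (Section 4.3).

Section 2 fixes the setting, Section 3 proves two lemmas, and Section 4 applies them. The main proof ends in Section 4.1 and uses nothing that follows it.

## 2. Preliminaries

This section recalls the definitions, the algorithm, and the assumptions of Metelli et al. (2021).

**Markov Decision Processes.** Consider an MDP with finite state space $\mathcal S$, finite action space $\mathcal A$, transition model $\mathcal P$, rewards $\mathcal R(s,a)\in[0,1]$, discount factor $\gamma\in[0,1)$, and initial distribution $\mu$. We exclude the trivial case $|\mathcal A|=1$. Policies are stationary and may be randomized. The value functions of a policy $\pi$ take values in $[0,\frac1{1-\gamma}]$ and satisfy the Bellman equations

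$$
V^\pi(s)=\sum_a\pi(a|s)Q^\pi(s,a),\qquad Q^\pi(s,a)=\mathcal R(s,a)+\gamma\sum_{s'}\mathcal P(s'|s,a)V^\pi(s').
$$

A policy is optimal if it maximizes $J^\pi=\sum_s\mu(s)V^\pi(s)$. We use only the following textbook facts (Puterman, 2014, Chapter 6). There is a deterministic policy $\pi^*$ whose value functions $V^*,Q^*$ satisfy $V^*\ge V^\pi$ for all $\pi$, and $V^*(s)=\max_aQ^*(s,a)$. Moreover, any policy that selects only maximizers of $Q^*(s,\cdot)$ is optimal.

The *value error* of $\pi$ is $e^\pi=\max_s\{V^*(s)-V^\pi(s)\}$. Subtracting the equations for $Q^*$ and $Q^\pi$ gives

$$
0\le Q^*(s,a)-Q^\pi(s,a)\le\gamma e^\pi. \tag{1}
$$

**Notation.** Let $\mathbf P^\pi$ be the state transition matrix of $\pi$, and let $d^\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s\mid\pi,\mu)$ be its discounted state distribution. The advantage of $\pi'$ over $\pi$ and its expectation are

$$
A_\pi^{\pi'}(s)=\sum_a\pi'(a|s)Q^\pi(s,a)-V^\pi(s),\qquad \mathbb A_\pi^{\pi'}=\sum_sd^\pi(s)A_\pi^{\pi'}(s).
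$$

A policy $\pi^+$ is *greedy* for $\pi$ if it selects only maximizers of $Q^\pi(s,\cdot)$. In that case $A_\pi^{\pi^+}\ge0$. We treat functions on $\mathcal S$ as vectors and write $\operatorname{sp}(f)=\max_sf(s)-\min_sf(s)$. The mean of $\|\pi'(\cdot|s)-\pi(\cdot|s)\|_1$ under $d^\pi$ is denoted by $\|\pi'-\pi\|_{1,d^\pi}$, and its maximum over $s$ by $\|\pi'-\pi\|_\infty$. Thus $\|\pi'-\pi\|_{1,d^\pi}\le\|\pi'-\pi\|_\infty\le2$.

**Assumption 1.** *Every policy visits every state:* $\Delta_d=\min_{\pi,s}d^\pi(s)>0$.

**Assumption 2.** *The optimal policy is unique.*

The minimum in Assumption 1 is attained because $d^\pi$ is continuous in $\pi$. Under Assumption 2, $\pi^*(s)$ is the only maximizer of $Q^*(s,\cdot)$, since a second one would give a second optimal policy. Hence the *action gap* is positive:

$$
\Delta=\min_s\min_{a\ne\pi^*(s)}\{V^*(s)-Q^*(s,a)\}>0.
$$

**Safe Policy Iteration.** The Greedy Policy Chooser (GPC) maximizes $\mathbb A_\pi^{\overline\pi}$ over a finite target set $\overline\Pi$ containing the deterministic policies. Under Assumption 1 it returns a greedy policy $\pi^+$. Ties may be broken arbitrarily. Starting from any policy, USPI with GPC stops if $\mathbb A_\pi^{\pi^+}\le0$, and otherwise replaces $\pi$ with

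$$
\pi'=\alpha\pi^++(1-\alpha)\pi,\qquad
\alpha=\min\left\{1,\ \frac{(1-\gamma)\,\mathbb A_\pi^{\pi^+}}{\gamma\,\|\pi^+-\pi\|_{1,d^\pi}\operatorname{sp}\big(A_\pi^{\pi^+}\big)}\right\}, \tag{2}
$$

where $\alpha=1$ if the denominator vanishes. We call the update *full* if $\alpha=1$ and *partial* otherwise.

## 3. Bounds on the Value Error

We need two inequalities. The first is the known contraction property of mixture updates (see Bhandari and Russo, 2021, Theorem 1(b)), which we prove for completeness.

**Lemma 1.** *Let $\pi^+$ be greedy for $\pi$, let $\alpha\in[0,1]$, and let $\pi'=\alpha\pi^++(1-\alpha)\pi$. Then*

$$
e^\pi-e^{\pi'}\ge(1-\gamma)\,\alpha\,e^\pi.
$$

**Proof.** For any two policies, the Bellman equations give $V^{\pi'}-V^\pi=A_\pi^{\pi'}+\gamma\mathbf P^{\pi'}(V^{\pi'}-V^\pi)$. Therefore

$$
V^{\pi'}-V^\pi=\sum_{t\ge0}(\gamma\mathbf P^{\pi'})^tA_\pi^{\pi'}\ge A_\pi^{\pi'}\qquad\text{whenever }A_\pi^{\pi'}\ge0. \tag{P.1}
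$$

This applies here, since $A_\pi^{\pi'}=\alpha A_\pi^{\pi^+}\ge0$. Moreover, by (1),

$$
A_\pi^{\pi^+}(s)=\max_aQ^\pi(s,a)-V^\pi(s)\ge V^*(s)-V^\pi(s)-\gamma e^\pi. \tag{P.2}
$$

Combining the two, for every state $s$,

$$
V^*(s)-V^{\pi'}(s)\le(1-\alpha)\big(V^*(s)-V^\pi(s)\big)+\alpha\gamma e^\pi\le e^\pi-(1-\gamma)\alpha e^\pi.\qquad\blacksquare
$$

The second inequality uses a standard device: the probability of suboptimal actions is at most the value error divided by the action gap (e.g., Liu et al., 2024, Lemma 2.5). We apply it to a policy and its greedy policy at once.

**Lemma 2.** *Under Assumption 2, for every policy $\pi$ and every $\pi^+$ greedy for $\pi$,*

$$
e^\pi\ge\frac\Delta4\,\|\pi^+-\pi\|_\infty.
$$

**Proof.** Let $\sigma$ be either $\pi$ or $\pi^+$. In both cases, for every state $s$,

$$
V^\pi(s)\le\sum_a\sigma(a|s)Q^\pi(s,a)\le\sum_a\sigma(a|s)Q^*(s,a)\le V^*(s)-\Delta\big(1-\sigma(\pi^*(s)|s)\big).
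$$

Since $\|\sigma(\cdot|s)-\pi^*(\cdot|s)\|_1=2\big(1-\sigma(\pi^*(s)|s)\big)$, both policies lie within $2e^\pi/\Delta$ of $\pi^*$. The triangle inequality gives the claim. $\blacksquare$

## 4. Convergence of Exact Safe Policy Iteration

We first prove the main theorem. We then count the iterations and turn to the other update rules.

### 4.1 Finite Convergence of USPI

It remains to observe that a partial update always moves the policy by at least a fixed distance.

**Theorem 3 (Finite Convergence; Metelli et al., 2021, Theorem 11).** *Let Assumptions 1 and 2 hold. From any initial policy, USPI with GPC stops after finitely many updates and returns $\pi^*$.*

**Proof.** Since $A_\pi^{\pi^+}\ge0$, we have

$$
\mathbb A_\pi^{\pi^+}\ge\Delta_d\max_sA_\pi^{\pi^+}(s)\ge\Delta_d\operatorname{sp}\big(A_\pi^{\pi^+}\big).
$$

By (2), every partial update therefore satisfies

$$
\alpha\,\|\pi^+-\pi\|_\infty\ge(1-\gamma)\Delta_d. \tag{P.3}
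$$

On the other hand, every update has $\alpha>0$ and $\pi^+\ne\pi$, so Lemmas 1 and 2 give

$$
e^\pi-e^{\pi'}\ge\frac{(1-\gamma)\Delta}{4}\,\alpha\,\|\pi^+-\pi\|_\infty>0. \tag{P.4}
$$

Thus the error strictly decreases and no policy is visited twice. Full updates land in the finite set $\overline\Pi$, so there are finitely many of them. Each partial update lowers the nonnegative error by at least $(1-\gamma)^2\Delta_d\Delta/4$, so there are finitely many of those too.

When the algorithm stops, $\mathbb A_\pi^{\pi^+}\le0$ forces $A_\pi^{\pi^+}=0$. Then (P.2) gives $e^\pi\le\gamma e^\pi$, so $e^\pi=0$ and $\pi=\pi^*$. $\blacksquare$

**Remark 1 (Comparison with Metelli et al., 2021).** In the numbering of that paper, the original proof passes through three groups of results:

- the improvement bound and its optimization (Lemmas 1, 2, and 23, Theorem 3, and Corollaries 4 and 6);
- the sublinear rate and the identification of the optimal target (Lemma 7, Theorem 8, and Lemma 9);
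- the analysis of the final segment (Lemmas 24, 25, and 10).

The proof above uses none of them. In particular, the improvement bound motivates the coefficient in (2), but it is not needed to prove termination.

Metelli et al. (2021) point out that switching between optimal policies might prevent finite convergence. The following example confirms this, so Assumption 2 cannot be dropped when ties are broken arbitrarily.

**Example 1.** Take two absorbing states $s_1,s_2$, two actions $a_1,a_2$, a uniform $\mu$, and $\gamma>1/2$. Then $d^\pi=(\frac12,\frac12)$ for every $\pi$. Let $\mathcal R(s_1,a_1)=1$ and let all other rewards be zero. If $p=\pi(a_2|s_1)>0$, then $A_\pi^{\pi^+}=(p,0)$.

Both actions are greedy in $s_2$. Let GPC pick one whose current probability is at most $1/2$. Then $\|\pi^+-\pi\|_{1,d^\pi}\ge1/2$, so $\alpha\le(1-\gamma)/\gamma<1$. The update replaces $p$ with $(1-\alpha)p>0$, and USPI never stops.

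### 4.2 Number of Iterations

Inequality (P.3) also keeps the coefficient away from zero, which leads to an explicit bound. Let $\pi_k$ be the policy after $k$ updates.

**Corollary 4 (Iteration Bound).** *Let $c=(1-\gamma)\Delta_d/2$. Under Assumption 1, the iterates of USPI with GPC satisfy*

$$
J^{\pi^*}-J^{\pi_k}\le e^{\pi_k}\le\frac{\big(1-(1-\gamma)c\big)^k}{1-\gamma}.
$$

*If Assumption 2 also holds, the number of updates is at most $K+\lceil1/c\rceil$, where*

$$
K=\left\lceil\frac1{(1-\gamma)c}\log\frac1{(1-\gamma)\Delta}\right\rceil.
$$

**Proof.** Inequality (P.3) uses only Assumption 1. As $\|\pi^+-\pi\|_\infty\le2$ and $c\le1$, every update has $\alpha\ge c$. The first claim follows from Lemma 1.

For $\pi=\pi_k$ with $k\ge K$, we get $e^\pi\le\Delta$. By (1), every $a\ne\pi^*(s)$ then satisfies

$$
Q^\pi(s,\pi^*(s))-Q^\pi(s,a)\ge\Delta-\gamma e^\pi>0, \tag{P.5}
$$

so $\pi^+=\pi^*$. From then on, a full update ends the run. A partial update leaves $\|\pi^*-\pi\|_\infty$ positive and, by (P.3), reduces it by at least $2c$. Since this distance is at most $2$, fewer than $1/c$ partial updates can precede the final full one. $\blacksquare$

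**Remark 2 (On the Rate).** Under Assumption 1, Metelli et al. (2021, Theorem 8) bound the performance gap after $k$ updates by $8\gamma/\big(k\Delta_d^2(1-\gamma)^3\big)$. Corollary 4 shows that, with the coefficient (2), the decay is geometric.

### 4.3 Other Update Rules

Metelli et al. (2021) also study three algorithms that choose the next policy $\sigma$ by maximizing a looser bound. Up to the factor $1/(1-\gamma)$, this bound is

$$
B_\pi(\sigma)=\mathbb A_\pi^\sigma-L_\pi\|\sigma-\pi\|_\infty^2,\qquad L_\pi=\frac{\gamma\max_{s,a}Q^\pi(s,a)}{2(1-\gamma)}.
$$

The candidates are the policies of the form

$$
\sigma(a|s)=\alpha(s,a)\pi^+(a|s)+\big(1-\alpha(s,a)\big)\pi(a|s),\qquad\alpha(s,a)\in[0,1].
$$

The coefficient is constant in *simplified USPI*, depends on the state in *SSPI*, and depends on both state and action in *SASPI*. Each algorithm stops when no candidate has $B_\pi(\sigma)>0$, that is, when $\mathbb A_\pi^{\pi^+}\le0$. Remark 10 of that paper notes that the original argument carries over to SSPI and SASPI. Appendix A obtains the conclusion for all three from the inequalities above.

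**Proposition 5.** *Under Assumptions 1 and 2, simplified USPI, SSPI, and SASPI with GPC stop after finitely many updates and return $\pi^*$.*

## 5. Discussion and Conclusions

The finite convergence of USPI has a simple geometric explanation. Summing (P.4) shows that any sequence of greedy mixture updates, whatever its coefficients, has total length at most $4e^{\pi_0}/((1-\gamma)\Delta)$. By (P.3), each partial update of USPI uses up a fixed amount of that length, and full updates cannot repeat.

Our results concern the exact setting. The sample-based guarantees of Metelli et al. (2021, Section 5) use different coefficients and stopping rules, and we have not addressed them.

## Appendix A. Proof of Proposition 5

As in Theorem 3, a run that stops returns $\pi^*$. Suppose that a run $\pi_0,\pi_1,\dots$ is infinite. Set $L=1/(2(1-\gamma)^2)$, so that $0\le L_\pi\le L$ for all $\pi$.

*The error tends to zero.* A candidate can raise the probability of greedy actions only, so $A_{\pi_k}^{\pi_{k+1}}\ge0$. By (P.1), the bounded sequence $V^{\pi_k}$ is nondecreasing and its increments dominate $A_{\pi_k}^{\pi_{k+1}}$. Hence $\mathbb A_{\pi_k}^{\pi_{k+1}}\to0$. The mixture with any constant coefficient $\alpha\in(0,1]$ is a candidate, so

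$$
\alpha\,\mathbb A_{\pi_k}^{\pi_k^+}-4L\alpha^2\le B_{\pi_k}(\pi_{k+1})\le\mathbb A_{\pi_k}^{\pi_{k+1}}.
$$

Thus $\limsup_k\mathbb A_{\pi_k}^{\pi_k^+}\le4L\alpha$ for every such $\alpha$, and so $\mathbb A_{\pi_k}^{\pi_k^+}\to0$. Applying (P.2) at a state of largest error gives $\mathbb A_{\pi_k}^{\pi_k^+}\ge\Delta_d(1-\gamma)e^{\pi_k}$. Therefore $e^{\pi_k}\to0$.

*A small error forces a full update.* By Lemma 2, some iterate $\pi=\pi_k$ satisfies both $e^\pi\le\Delta/2$ and $D:=\|\pi^+-\pi\|_\infty<\Delta_d\Delta/(8L)$. As in (P.5), the action $\pi^*(s)$ exceeds every other action in $Q^\pi$-value by at least $\Delta/2$. Hence $\pi^+=\pi^*$ and, for every policy $\sigma$,

$$
\mathbb A_\pi^{\pi^*}-\mathbb A_\pi^\sigma\ge\frac\Delta2\sum_sd^\pi(s)\big(1-\sigma(\pi^*(s)|s)\big)\ge\frac{\Delta_d\Delta}4\,\|\sigma-\pi^*\|_\infty.
$$

The inequality $D^2-x^2\le2D(D-x)$ and the triangle inequality give $D^2-\|\sigma-\pi\|_\infty^2\le2D\|\sigma-\pi^*\|_\infty$. Consequently, for every $\sigma\ne\pi^*$,

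$$
B_\pi(\pi^*)-B_\pi(\sigma)\ge\left(\frac{\Delta_d\Delta}4-2LD\right)\|\sigma-\pi^*\|_\infty>0.
$$

Since $\pi^*=\pi^+$ is a candidate, $\pi_{k+1}=\pi^*$ and the algorithm stops, a contradiction. $\blacksquare$

## References

Jalaj Bhandari and Daniel Russo. On the linear convergence of policy gradient methods for finite MDPs. In *AISTATS*, 2021. arXiv:2007.11120.

Dan Garber. Revisiting Frank-Wolfe for polytopes: Strict complementarity and sparsity. In *NeurIPS*, 2020. arXiv:2006.00558.

Jacques Guélat and Patrice Marcotte. Some comments on Wolfe's 'away step'. *Mathematical Programming*, 35:110–119, 1986.

Sham Kakade and John Langford. Approximately optimal approximate reinforcement learning. In *ICML*, pages 267–274, 2002.

Dachao Lin and Zhihua Zhang. On the convergence of policy in unregularized policy mirror descent. arXiv:2205.08176, 2022.

Jiacai Liu, Wenye Li, Dachao Lin, Ke Wei, and Zhihua Zhang. On the convergence of projected policy gradient for any constant step sizes. arXiv:2311.01104, version of September 2024.

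Alberto Maria Metelli, Matteo Pirotta, Daniele Calandriello, and Marcello Restelli. Safe policy iteration: A monotonically improving approximate policy iteration approach. *Journal of Machine Learning Research*, 22(97):1–83, 2021.

Phalguni Nanda and Zaiwei Chen. Natural policy gradient as doubly smoothed policy iteration: A Bellman-operator framework. arXiv:2605.10671, 2026.

Matteo Pirotta, Marcello Restelli, Alessio Pecorino, and Daniele Calandriello. Safe policy iteration. In *ICML*, pages 307–315, 2013.

Martin L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. John Wiley & Sons, 2014.

Bruno Scherrer. Approximate policy iteration schemes: A comparison. In *ICML*, pages 1314–1322, 2014.

Nino Vieillard, Olivier Pietquin, and Matthieu Geist. Deep conservative policy iteration. In *AAAI*, pages 6070–6077, 2020.
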